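# White-box vs Loss: the Worst-Case Gap for Gibbs Posteriors is of Order n

Claude

*Autonomous unpublished manuscript*

**Abstract.** When parameters follow a Gibbs posterior, the loss of a sample is widely believed to be as useful for membership inference as the parameters themselves. We determine how much of this holds in the model of Sablayrolles et al. (2019), where each of $n$ samples joins the training set independently. For posterior sampling of a mean, a white-box attack can have advantage close to $1$ while every attack based on the loss has advantage $O(1/n)$. Our main theorem shows that nothing worse can happen. For every loss, prior, temperature and data distribution, a per-sample loss threshold keeps an $\Omega(1/n)$ fraction of the advantage of an attacker who knows the parameters and all the other training samples. If only $k$ other samples are unknown, the worst-case factor is $\Theta(k+1)$.

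## 1 Introduction

Brännvall (2026) sums up a common view of membership inference: "*black-box access to a scalar output statistic is sufficient*". This view goes back to Sablayrolles et al. (2019), who assume that the parameters $\theta$ follow a Gibbs posterior. Their optimal attack compares the loss of the target with a threshold that depends on the other training samples, and then averages over those samples. They conclude that white-box access brings no benefit, provided the threshold can be approximated well.

The average, however, must be taken under the law of the other samples *given* $\theta$, and the parameters re-enter through this law. The loss is therefore sufficient for an attacker who knows the other samples. We ask how much it is worth to an attacker who does not.

We answer this question up to a constant factor, without any boundedness, convexity or smoothness assumption:

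- The loss can be worse than the parameters by a factor of order $n$, already for mean estimation with the squared loss.
- It is never worse by more than order $n$. Moreover, if all loss thresholds have advantage $o(1/n)$, the model is asymptotically independent of its training set.
- If the attacker lacks only $k$ of the other samples, the worst-case factor is of order $k+1$. This quantifies the continuum between differential privacy and membership inference that Sablayrolles et al. describe informally.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the example and Section 5 the matching lower bound. Section 6 proves the key step, using two estimates derived in the appendix.

## 2 Related work

**Optimality of loss attacks.** Calibrating the loss with shadow models (Shokri et al., 2017) underlies the MAST attack of Sablayrolles et al. (2019) and the attack of Carlini et al. (2022). Lassila et al. (2025) write the optimal rule with the conditional law of the other memberships, and approximate it. Suri et al. (2024) argue that parameters help against SGD because its stationary law is not a Gibbs posterior. We keep the Gibbs assumption.

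**Guarantees for loss attacks.** For losses in $[0,B]$, a random threshold has advantage equal to the generalization gap divided by $B$ (Yeom et al., 2018). For a Gibbs posterior at temperature $T$, this gap is $T$ times a symmetrized Kullback–Leibler divergence (Wang et al., 2016; Aminian et al., 2021). By Pinsker's inequality, an optimal advantage $A$ then implies a threshold advantage of at least $4TA^2/B$. This is the best general guarantee we know of. It is void for unbounded losses and as $T\to0$. Ours is linear in $A$ and involves neither $B$ nor $T$.

**Hiding among unknown samples.** For general algorithms, unknown samples can hide the target almost perfectly, as when a parity is released (see Bhaskar et al., 2011, on noiseless privacy). For means, the best attack accounts for the data covariance (Azize and Basu, 2024), and Haghifam et al. (2025) use high-variance directions to defeat attackers who do not know it. Our example borrows this device, together with the inner-product attack of Dwork et al. (2015).

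## 3 Membership inference model

### 3.1 Gibbs learners

Let $z_1,\dots,z_n$ be i.i.d. with law $\mathcal D$. Let $m_1,\dots,m_n$ be independent Bernoulli$(\lambda)$ memberships, with $0<\lambda<1$. The training set is the multiset $\mathcal S=\{z_i:m_i=1\}$, and $\mathcal T$ is its part with $i\ge2$. All spaces are standard Borel.

A *Gibbs learner* consists of a prior $\pi$, a real-valued measurable loss $\ell$ and a temperature $T>0$. Put $f_\theta(z)=-\ell(\theta,z)/T$. For a function $f$ and a finite multiset $S$, write $f(S)=\sum_{z\in S}f(z)$. On input $S$, the learner draws $\theta$ with $\pi$-density
$$p_S(\theta)=e^{f_\theta(S)-F(S)},\qquad F(S)=\log\int e^{f_\theta(S)}d\pi(\theta).$$
We assume only that $F$ is finite.

**Notation.** We write $S+z$ for $S$ with $z$ added, and $x^-=\max(-x,0)$. The overlap of two laws is $\mathrm{ov}(p,p')=1-\mathrm{TV}(p,p')$.

### 3.2 Four attackers

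Every attacker knows $\mathcal D$, the learner and $z_1$, and guesses $m_1$. Its advantage is its true positive rate minus its false positive rate.

**Definition 1.** We denote by
$$A_{\rm thr}\le A_{\rm loss}\le A_{\rm white}\le A_{\rm inf}$$
the supremum of the advantage over, respectively:

1. rules "member if $\ell(\theta,z_1)<t(z_1)$", that is, MAST with arbitrary per-sample thresholds;
2. all rules that see $\ell(\theta,z_1)$;
3. all rules that see $\theta$;
4. all *informed* rules, which see $\theta$ and $\mathcal T$.

In particular $A_{\rm inf}=\mathbb E\,\mathrm{TV}(p_{\mathcal T+z_1},p_{\mathcal T})$. With $\tau_S(z)=F(S+z)-F(S)$ we have
$$p_{S+z}(\theta)=e^{f_\theta(z)-\tau_S(z)}\,p_S(\theta).\tag{1}$$
This is the identity behind the theorem of Sablayrolles et al.: the best informed rule thresholds the loss.

## 4 An example with a gap of order n

Let $T=1$, $\pi=\mathcal N(0,I_{1+d})$ and $\ell(\theta,z)=\frac12\|\theta-z\|^2$. (The prior becomes uniform on a cube if each coordinate is reparametrized by the Gaussian distribution function.) A sample is $z=(\sigma y,u)$, where $u\sim\mathcal N(0,I_d)$ and, independently, $y$ is a standard Lévy variable, the inverse square of a standard Gaussian.

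**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $n$, $\lambda$ and $\epsilon>0$:*

*(a) for suitable $d$ and $\sigma$, $A_{\rm white}\ge1-\epsilon$ and $A_{\rm loss}\le C_0/(\lambda n)$;*

*(b) for $d=0$ and suitable $\sigma$, $A_{\rm inf}\ge1-\epsilon$ and $A_{\rm white}\le C_0/(\lambda n)$.*

*Proof.* Let $j=|\mathcal T|$ and $a=j+1+m_1$. The posterior is Gaussian with mean $a^{-1}\sum_{z\in\mathcal S}z$ and covariance $I/a$. Write $\theta=(\theta^{(0)},\theta^{(1)})$. As $d\to\infty$, we have $\langle\theta^{(1)},u_1\rangle/d\to m_1/a$ in probability, and $a\le n+1$. For (a), we can therefore fix $d$ so that $A_{\rm white}\ge1-\epsilon$ for every $\sigma$.

A sum of $j$ independent Lévy variables has the form $j^2y$ with $y$ Lévy. Hence, with $\xi$ a standard Gaussian,
$$\frac{\theta^{(0)}}{\sigma}=V_{m_1}+\frac{\xi}{\sigma\sqrt a},\qquad V_m=\frac{j^2y+my_1}{j+1+m}.$$
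The densities of $y$ and $\log y$ have bounded variation. Given $j\ge1$ and $y_1$, a shift followed by a rescaling thus gives
$$\mathrm{TV}(V_0,V_1)\le K\min(1,y_1/j^2)+K/j$$
for an absolute constant $K$. Since $\mathbb P(y_1>s)\le s^{-1/2}$, the average over $y_1$ is at most $K'/(j+1)$. With $K'\ge1$ this also holds for $j=0$. Moreover $\mathbb E[1/(j+1)]\le1/(\lambda n)$.

The rescaled loss is
$$2\ell(\theta,z_1)/\sigma^2=\big(V_{m_1}+\xi/(\sigma\sqrt a)-y_1\big)^2+\|\theta^{(1)}-u_1\|^2/\sigma^2 .$$
Condition on $y_1,u_1,m_1$ and $j\ge1$. The two terms involving $\sigma$ are independent of $y$ and vanish as $\sigma\to\infty$. Both $V_{m_1}$ and $(V_{m_1}-y_1)^2$ have densities, and translation is continuous in $L^1$. So $\theta^{(0)}/\sigma$ and the rescaled loss converge to these two variables in total variation.

It follows that $\limsup_{\sigma\to\infty}A_{\rm loss}\le K'/(\lambda n)$, and the same bound holds for $A_{\rm white}$ when $d=0$. Finally, an informed attacker knows $V_0$ and $V_1$, which differ almost surely, so $A_{\rm inf}\to1$. Take $C_0=2K'$. ∎

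Here the unknown samples move the ideal threshold far more than the target moves its own loss. They cannot do so for free, because the few samples that dominate the first coordinate expose themselves. The next section shows that some such exposure is unavoidable.

## 5 A matching lower bound

### 5.1 Loss thresholds against the informed attacker

Let $\mathcal S'$ be an independent copy of $\mathcal S$.

**Theorem 2.** *For every $\lambda\in(0,1)$ there is a constant $C_\lambda$ such that, for every $n$, every $\mathcal D$ and every Gibbs learner,*
$$A_{\rm inf}\le C_\lambda\,n\,A_{\rm thr}\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(p_{\mathcal S},p_{\mathcal S'})\le C_\lambda\,n\,A_{\rm thr}.$$

The main difficulty is the following weaker statement, proved in Section 6.

**Property 1 (overlap).** *For every $\lambda$ there is $c>0$ such that $nA_{\rm thr}\le c$ implies $\mathbb E\,\mathrm{ov}(p_{\mathcal S},p_{\mathcal S'})\ge c$.*

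*Proof of Theorem 2.* We may assume $nA_{\rm thr}\le c$. Choose a posterior $p^\circ$ with $\mathbb E\,\mathrm{ov}(p_{\mathcal S},p^\circ)\ge c$. Set $u(S)=(\mathrm{ov}(p_S,p^\circ)-c/2)_+$, so that $\mathbb Eu(\mathcal S)\ge c/2$.

Consider the attack that draws one shadow model $\theta'\sim p^\circ$ and answers "member" if $f_\theta(z_1)>f_{\theta'}(z_1)$. Ties are broken by independent uniform labels attached to $\theta$ and $\theta'$. This is a mixture of threshold rules and their limits, so its advantage is at most $A_{\rm thr}$.

Fix $\mathcal T$ and $z_1$, and put $D=\mathrm{TV}(p_{\mathcal T+z_1},p_{\mathcal T})$. Given the labelled $\theta'$, the attack is a Neyman–Pearson test, by (1). Let $p$ be either of the two posteriors, and let $\alpha$ be the probability of answering "member" when $\theta\sim p$. The advantage is a nonnegative concave function of $\alpha\in[0,1]$ with maximum $D$. It is therefore at least $\min(\alpha,1-\alpha)D$.

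If $\theta'$ had law $p$, then $\alpha$ would be uniform. The image of $\min(p,p^\circ)$ under $\alpha$ is thus dominated by Lebesgue measure, and has mass $\mathrm{ov}(p,p^\circ)$. Hence $\mathbb E_{p^\circ}\min(\alpha,1-\alpha)\ge\mathrm{ov}(p,p^\circ)^2/4$, and
$$\mathbb E\big[D\,\mathbf 1\{u(\mathcal T)+u(\mathcal T+z_1)>0\}\big]\le16A_{\rm thr}/c^2 .$$

The $L^1$ distance between $u(\mathcal T)p_{\mathcal T}$ and $u(\mathcal T+z_1)p_{\mathcal T+z_1}$ is at most three times the quantity in brackets. Transform $\mathcal S$ into $\mathcal S'$ by replacing the pairs $(z_i,m_i)$ one at a time. Each step is at most one deletion and one insertion, so
$$\mathbb E\,\|u(\mathcal S)p_{\mathcal S}-u(\mathcal S')p_{\mathcal S'}\|_1\le96\,nA_{\rm thr}/c^2 .$$
This norm dominates $|u(\mathcal S)-u(\mathcal S')|$, and hence also $u(\mathcal S')\mathrm{TV}(p_{\mathcal S},p_{\mathcal S'})$. So some fixed $S_0$ satisfies
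$$\mathbb E\,\mathrm{TV}(p_{\mathcal S},p_{S_0})\le192\,nA_{\rm thr}/c^3 .$$
Both claims follow from the triangle inequality, the first after conditioning on $m_1$. ∎

Together, Theorems 1 and 2 show that **the worst-case ratio $A_{\rm white}/A_{\rm loss}$ over Gibbs learners is $\Theta(n)$** for each fixed $\lambda$. The same holds for $A_{\rm inf}/A_{\rm white}$.

Independent memberships are essential. Suppose instead that the training set always has exactly $n$ elements. Append to $\theta$ a coordinate $x\in[0,L]$ with prior density proportional to $e^{nx/T}$, and add $x$ to every loss. Under the posterior, $x$ is uniform and independent of everything else. As $L\to\infty$, $A_{\rm loss}$ tends to $0$ while $A_{\rm white}$ is unchanged.

### 5.2 Towards differential privacy

Let a superscript $(k)$ indicate that the attacker also knows $(z_i,m_i)$ for all $i>k+1$. The case $k=0$ is the attacker of differential privacy, and $k=n-1$ is ordinary membership inference.

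**Property 2.** *For $0\le k\le n-1$, every Gibbs learner satisfies $A_{\rm inf}\le C_\lambda(k+1)A^{(k)}_{\rm thr}$. For each $\epsilon>0$, some Gibbs learner and data distribution have $A_{\rm white}\ge1-\epsilon$ and $A^{(k)}_{\rm loss}\le C_0/(\lambda(k+1))$ for all $k$ at once.*

*Proof.* Absorb the known samples into the prior, apply Theorem 2 with $k+1$ samples, and average.

For the example, use Section 4 with the loss $-\langle\theta,z\rangle$. The posterior has the same form with $a=1$. Now $V_m$ is a known constant plus $j^2y+my_1$, where $j\sim\mathrm{Bin}(k,\lambda)$ counts the unknown members. For $j\ge1$, the rescaled loss $-\ell/\sigma^2$ converges to $y_1V_{m_1}$ in total variation. The rest of the proof is unchanged. ∎

## 6 Proof of the overlap property

The loss may vary on many unrelated scales. We select one at which models just begin to fit independent training sets poorly. At that scale, we bound one statistic from above with a logarithmic Sobolev inequality, and from below with the Gibbs form. The two bounds meet, which leads to a contradiction. This use of log-concavity is in the spirit of the inverse inequality of Artstein-Avidan et al. (2012).

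### 6.1 Poisson training sets and the choice of scale

Suppose Property 1 fails for some $\lambda$. Then there is a sequence of instances with
$$N:=nA_{\rm thr}\to0\qquad\text{and}\qquad\mathbb E\,\mathrm{ov}(p_{\mathcal S},p_{\mathcal S'})\to0 .$$
Both training sets are empty with probability $(1-\lambda)^{2n}$, so $n\to\infty$. All limits below are taken along this sequence.

Put $\nu=(n-1)\lambda$ and $\mu=\nu\mathcal D$. From now on, $S$, $S'$ and $Y$ are independent Poisson processes with intensity $\mu$. By the local limit theorem, on every window $|k-\nu|\le K\sqrt\nu$ with $K$ fixed, the mass functions of $\mathrm{Bin}(n,\lambda)$ and $\mathrm{Bin}(n-1,\lambda)$ are eventually at least a constant times that of $\mathrm{Poisson}(\nu)$. Hence $\mathbb E\,\mathrm{ov}(p_S,p_{S'})\to0$.

Let $\bar p=\mathbb E_Sp_S$, and discard the $\pi$-null set where it is infinite. For $M>1$ define
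$$q_\theta(S)=\frac{p_S(\theta)}{\bar p(\theta)},\qquad\psi_\theta=q_\theta^{1/M},\qquad Z(\theta)=\mathbb E_Y\psi_\theta(Y).$$
Since $\mathbb E_Yq_\theta(Y)=1$, we have $Z\le1$. For $\theta\sim\bar p$ independent of $(S,S')$, and any $s>0$,
$$\mathbb E\,\mathrm{ov}(p_S,p_{S'})=\mathbb E\min(q_\theta(S),q_\theta(S'))\ge s\,\mathbb P(q_\theta(S)>s)^2 .$$
So $q_\theta(S)\to0$ in probability. By uniform integrability, $\mathbb E_{\bar p}Z\to0$ for each fixed $M>1$. On the other hand, for a fixed instance, $\mathbb E_{\bar p}Z$ is continuous in $M$ and tends to $1$ as $M\to\infty$. We can therefore choose $M\to\infty$ such that
$$\mathbb E_{\bar p}Z=0.99 .\tag{2}$$

For every $\theta$, every $S$ and every $s>0$, Markov's inequality and concavity give
$$\begin{aligned}&\mathbb P_Y(\psi_\theta(Y)>e^s)\le e^{-Ms},&&\mathbb P_{\theta\sim p_S}(\psi_\theta(S)<e^{-s})\le e^{-Ms},\\&\mathbb E_Y\psi_\theta(Y)^2\le1,&&\mathbb E_Y(\psi_\theta(Y)-1)_+\le1/M .\end{aligned}\tag{3}$$

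### 6.2 Two estimates

Fix $\eta\in(0,1/e)$ and let $C=2+\log(1/\eta)$. Let $\chi$ be a smooth, odd, nondecreasing function with $|\chi(x)|\le|x|$, equal to $x$ on $[-C,C]$ and constant on $[C+1,\infty)$.

Fix a reference parameter $\theta'$ and write $\psi=\psi_{\theta'}$. Draw $S$, then $\theta\sim p_S$. Put $g=(f_\theta-f_{\theta'})/M$ and $\tilde g=\chi\circ g$, and define
$$\begin{aligned}\Lambda&=\tilde g(S)+\int(e^{-\tilde g}-1)\,d\mu,\\Q&=1+\sum_{z\in S}\tilde g(z)^2+\int\tilde g^2\,d\mu,\\R&=\#\{z\in S:g(z)>C\}+\mu\{g<-C\}.\end{aligned}$$
We also need a bounded version of $\psi$:
$$v(S)=\min(\max(\psi(S),\eta),e)-\eta,\qquad w(S)=\zeta(|S|)\,v(S).$$
Here $\zeta\in[0,1]$ is a cutoff on the size of $S$, defined in Appendix A.1. It equals $1$ with probability $1-o(1)$. We write $\mathrm{Ent}(H)=\mathbb E[H\log H]-\mathbb EH\log\mathbb EH$.

**Lemma 1.** *For every $\theta'$ there is a variable $\Xi=\Xi(S,\theta)\ge0$ with $\mathbb Ee^\Xi\le6$ and*
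$$\Lambda^-\le10\sqrt{Q(\Xi+R)}+4(\Xi+R).$$

**Lemma 2.** *There is a set $G\subseteq\{Z\ge0.9\}$, not depending on $\eta$, with $\bar p(G)\ge0.9-o(1)$ and the following property. For each fixed $\eta$, uniformly over $\theta'\in G$,*
$$\mathbb E[wR]=o(1),\qquad\mathbb E[wQ]=O(1),\qquad\mathbb E[w\Lambda]\le-\mathrm{Ent}(\eta+w)+o(1).$$

Both lemmas are proved in the appendix. Only the second uses $N\to0$.

### 6.3 The contradiction

**The last bound of Lemma 2 is nearly an equality.** For $\theta'\in G$, define
$$X=\Lambda+\log\frac{\psi(S)}{Z(\theta')}.$$
We use the Poisson Laplace functional, $\mathbb E_Ye^{-\tilde g(Y)}=\exp\int(e^{-\tilde g}-1)d\mu$, and the identity
$$g(S)-g(Y)=\log\frac{\psi_\theta(S)\,\psi(Y)}{\psi(S)\,\psi_\theta(Y)}.\tag{4}$$
Let $\mathcal A$ be the event that $Y$ avoids $\{g<-C\}$. Then $\mathbb P_Y(\mathcal A)\ge1-R$, and $\tilde g(Y)\le g(Y)$ on $\mathcal A$. If $R<1$, we also have $\tilde g(S)\ge g(S)$, and therefore
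$$e^X\ge\frac{\psi_\theta(S)}{Z(\theta')}\;\mathbb E_Y\Big[\mathbf 1_{\mathcal A}\frac{\psi(Y)}{\psi_\theta(Y)}\Big].\tag{5}$$

By Lemma 2 and (3), we have $R=o(1)$ and $\psi_\theta(S)\ge1-o(1)$ outside an event $\mathcal B$ with $\mathbb E[w\mathbf 1_{\mathcal B}]=o(1)$. Outside $\mathcal B$, (3) with $s=M^{-1/2}$ shows that the expectation in (5) is at least $Z(\theta')-o(1)$. So $X\ge-o(1)$ there.

Where $w>0$, we have $X^-\le\Lambda^-+\log(1/\eta)$. Also $\mathbb E[w(\Xi+R)\mathbf 1_{\mathcal B}]=o(1)$, because $w$ is bounded, $\mathbb E\Xi^2=O(1)$ and $\mathbb E[wR]=o(1)$. Lemma 1, Cauchy–Schwarz and $\mathbb E[wQ]=O(1)$ then give $\mathbb E[wX^-]=o(1)$. In the other direction, Lemma 2 gives
$$\mathbb E[wX]\le\mathbb E\Big[w\log\frac{\psi}{Z(\theta')}\Big]-\mathrm{Ent}(\eta+w)+o(1).$$

Now let $\eta\to0$, slowly enough that this last error, $\mathbb E[wX^-]$ and $\mathbb E[wR]$ still tend to $0$ uniformly on $G$. With probability $1-o(1)$ we have $w=(\psi-\eta)_+$. Moreover $0\le w\le\psi$ always, and $\mathbb E\psi^2\le1$. So the expectation and the entropy on the right both equal $\mathrm{Ent}(\psi)+o(1)$. We obtain
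$$\sup_{\theta'\in G}\mathbb E\big[w(|X|+R)\big]=o(1).\tag{6}$$

**Exchanging the two models.** Let $(S',\theta')$ be an independent copy of $(S,\theta)$. Let $X'$ and $R'$ be the quantities obtained by exchanging the two copies. By (2) and (3), $\mathbb P(\psi_{\theta'}(S)<1/2)\le0.02+o(1)$. By (3) and (6), the following then hold together with probability at least $0.76-o(1)$:

- $\theta$ and $\theta'$ are in $G$;
- $X$, $X'$, $R$ and $R'$ are $o(1)$;
- $\psi_\theta(S)$ and $\psi_{\theta'}(S')$ are at least $1-o(1)$.

The exchange turns $\tilde g$ into $-\tilde g$, and $e^{\tilde g}+e^{-\tilde g}\ge2$. On the event above, (4) with $Y=S'$ therefore gives
$$o(1)=X+X'\ge\log\frac{\psi_\theta(S)\,\psi_{\theta'}(S')}{Z(\theta)\,Z(\theta')}.$$
Hence some $\theta'\in G$ has $Z(\theta')=1-o(1)$.

Fix this $\theta'$. By (3), $\psi\to1$ in $L^1$. By (6), $X$ and $R$ then tend to $0$ in probability. With probability $1-o(1)$, the expectation in (5) is thus at most $1+o(1)$, and Cauchy–Schwarz gives
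$$Z(\theta)\ge\frac{\big(\mathbb E_Y[\mathbf 1_{\mathcal A}\sqrt{\psi(Y)}]\big)^2}{\mathbb E_Y[\mathbf 1_{\mathcal A}\,\psi(Y)/\psi_\theta(Y)]}\ge1-o(1).$$
Since $\theta$ has law $\bar p$, this contradicts (2). Property 1 follows. ∎

## 7 Conclusion

The Gibbs assumption does not make the loss of the target as informative as the parameters. It guarantees a fraction of order $1/n$ of the optimal advantage, or $1/(k+1)$ when $k$ other samples are unknown, and neither order can be improved. An audit that treats the loss as nearly optimal therefore needs further assumptions on the data or the learner.

Our example has heavy tails, its dimension and scale depend on $n$, and it concerns attacks that see the loss at the target only. Our proof does not give a numerical value for $C_\lambda$.

## A Derivations

We use two published facts about a Poisson process $S$ with finite intensity $\mu$. The Mecke formula (Last and Penrose, 2017) states that, for bounded $H$,
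$$\mathbb E\sum_{z\in S}H(S,z)=\mathbb E\int H(S+z,z)\,d\mu(z).$$
The inequality of Wu (2000) states that, for $H>0$ bounded away from $0$ and $\infty$,
$$\mathrm{Ent}(H)\le\mathbb E\int\Psi\big(H(S),H(S+z)\big)\,d\mu(z),\qquad\Psi(x,y)=y\log\frac yx-y+x .$$
Constants below may depend on $\lambda$ and $\eta$.

### A.1 The size cutoff

Let $\kappa(k)$ be the ratio of the $\mathrm{Bin}(n-1,\lambda)$ mass function to the $\mathrm{Poisson}(\nu)$ one. Define
$$\zeta(k)=\min\Big(1,\frac{\kappa(k)}{\sqrt N+1/n}\Big).$$
Abbreviate $\zeta=\zeta(|S|)$ and $\zeta^+=\zeta(|S|+1)$. By the local limit theorem, $\mathbb P(\zeta=\zeta^+=1)\to1$. Direct computation gives
$$\kappa(k+1)=\kappa(k)\Big(1-\frac{k-\nu}{(n-1)(1-\lambda)}\Big).$$
Hence $\zeta^+\le\zeta/(1-\lambda)$ and $|\zeta^+-\zeta|=O(\zeta\,\big||S|-\nu\big|/\nu)$. The variable $(|S|-\nu)^2/\nu$ is uniformly integrable, so, with $0/0=0$,
$$\nu\,\mathbb E\big[(\zeta^+-\zeta)^2/\zeta\big]=o(1).\tag{7}$$
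We write $\langle H\rangle=\mathbb E_S\int\zeta\,H(S,z)\,d\mu(z)$.

### A.2 Replacing the loss by the threshold

For a pair $(S,z)$, write $\tau=\tau_S(z)$. Let $I_\theta$ be the interval between $\tau$ and $f_\theta(z)$, closed on the left and open on the right. By (1), the advantage of the threshold $s$ on this pair is
$$\gamma(s):=p_{S+z}(f_\theta(z)>s)-p_S(f_\theta(z)>s)=\int|p_{S+z}-p_S|\,\mathbf 1\{s\in I_\theta\}\,d\pi\ \ge0 .\tag{8}$$
Weighting the law of $S$ by $\kappa(|S|)$ gives the law of $\mathcal T$. So for every function $t$,
$$\langle\gamma(t(z))\rangle\le\frac{\nu A_{\rm thr}}{\sqrt N+1/n}\le\sqrt N .$$
Consequently, for fixed $K$ and uniformly in $t$,
$$\Big\langle\frac1M\int_{t(z)-KM}^{t(z)+KM}\gamma(s)\,ds\Big\rangle=o(1).\tag{9}$$

Define $\Delta=(\tau-f_{\theta'}(z))/M$, so that $\psi(S+z)=e^{-\Delta}\psi(S)$. Let $\phi$ be a fixed smooth function whose derivative has compact support. We claim that, for $p=p_S$ and for $p=p_{S+z}$, uniformly in $\theta'$,
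$$\big\langle\,|\mathbb E_{\theta\sim p}\,\phi(g(z))-\phi(\Delta)|\,\big\rangle=o(1).\tag{10}$$

To see this, put $\Phi(s)=\phi((s-f_{\theta'}(z))/M)$. Its first two derivatives are $O(1/M)$, and vanish outside an interval $J$ of length $O(M)$ centered at $f_{\theta'}(z)$. Let $J^+$ be $J$ enlarged by $1$ on each side. With $x=f_\theta(z)-\tau$, we have
$$|\Phi(\tau+x)-\Phi(\tau)-\Phi'(\tau)(e^x-1)|\le O(1/M)\,|e^x-1|\,|I_\theta\cap J^+| .$$
Indeed, the left side vanishes unless the closure of $I_\theta$ meets $J$, and in that case $|I_\theta\cap J^+|\ge\min(1,|x|)$. For $|x|\le1$, use Taylor's formula. For $|x|>1$, use $|e^x-1|\ge1/2$ and bound the increment of $\Phi$ and the last term separately.

Integrate against $p_S$, under which $e^x-1$ has mean zero. Then (8) and (9) give (10) for $p_S$. The expectations under $p_{S+z}$ and $p_S$ differ by $\int\Phi'(s)\gamma(s)ds$, so (9) gives the other case.

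### A.3 The set G

Call $\theta$ *good* if $Z(\theta)\ge0.9$. By (2), good parameters have $\bar p$-mass at least $0.9$. By (3), eventually every good $\theta$ satisfies $\mathbb P_S(|\log\psi_\theta(S)|\le1)\ge0.8$.

Fix a good $\theta_0$. For good $\theta'$, the sum $(f_{\theta'}-f_{\theta_0})(S)$ then lies in a fixed interval of length $4M$ with probability at least $0.6$. Consider the set $\{f_{\theta'}-f_{\theta_0}>4M\}$. Condition on the points of $S$ outside this set, and on an infinite i.i.d. list that supplies the points inside it. At most one value of the number of inside points puts the sum in the interval. A Poisson law with an atom of mass $0.6$ has mean at most $1$, so this set has $\mu$-measure at most $1$. The same holds with the signs reversed. Thus
$$B_{\theta'}=\{|f_{\theta'}-f_{\theta_0}|>4M\}\quad\text{satisfies}\quad\mu(B_{\theta'})\le2 .$$

Call a pair $(S,z)$ *high* if $\max(\psi(S),\psi(S+z))>e$. We bound the integral of $\langle\mathbf 1_{\rm high}\min(1,\Delta^2)\rangle$ against $\bar p$ over good $\theta'$.

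By (3), Mecke and Cauchy–Schwarz, the points $z\in B_{\theta'}$ contribute at most $2e^{-M}+\sqrt6\,e^{-M/2}$.

On a high pair, $\bar p(\theta')\le\max(p_S,p_{S+z})(\theta')$. By (1), $|p_{S+z}-p_S|(\theta')$ is this maximum times $1-e^{-M|\Delta|}$, and the latter factor is at least $\frac12\min(1,|\Delta|)$. For a high pair with $z\notin B_{\theta'}$, it follows that
$$\bar p(\theta')\min(1,\Delta^2)\le\frac2M\,|p_{S+z}-p_S|(\theta')\;\big|I_{\theta'}\cap[f_{\theta_0}(z)-5M,\,f_{\theta_0}(z)+5M]\big| .$$
By (8) and (9), these pairs contribute $o(1)$.

Markov's inequality now gives a set $G$ of good parameters, with $\bar p(G)\ge0.9-o(1)$, such that
$$\sup_{\theta'\in G}\ \langle\mathbf 1_{\rm high}\min(1,\Delta^2)\rangle=o(1).\tag{11}$$

### A.4 Proof of Lemma 1

Treat repeated points as distinct. Split $S=U+V$ by fair coins. Let $V'$ be an independent Poisson process of intensity $\mu/2$, and put $P=V+V'$. Given $(U,P)$, the set $V$ is a uniform subset of $P$. Let $V^*$ be another, independent, uniform subset, and put $S^*=U+V^*$. Define
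$$\mathcal E=\{\psi(S^*)\ge\psi(S)\},\qquad\rho=\mathbb P_{V^*}(\mathcal E),\qquad\Upsilon=\mathbb E_{V^*}\big[e^{g(S^*)-g(S)}\,\big|\,\mathcal E\big].$$
The variable $\rho$ is a $p$-value: $\mathbb P(\rho\le s)\le s$. Hence $\mathbb E\rho^{-1/2}\le2$. On $\mathcal E$, the Gibbs form gives
$$\mathbb E_{\theta\sim p_S}\,e^{M(g(S^*)-g(S))}=\big(\psi(S)/\psi(S^*)\big)^M\le1,$$
so $\mathbb E\Upsilon\le1$ by Jensen's inequality. Set
$$\Xi=\log\big(2\,\mathbb E[\Upsilon+\rho^{-1/2}\mid S,\theta]\big).$$
Then $\Xi\ge\log2$ and $\mathbb Ee^\Xi\le6$.

Now fix $(S,\theta)$. Put $b=\tilde g$ on $V$ and $b=-\tilde g$ on $V'$. With probability at least $e^{-R}$, we have $g\le C$ on $V$ and $g\ge-C$ on $V'$. Conditionally on this event:

- $\sum_Pb$ has mean at most $\frac12(\tilde g(S)-\int\tilde g\,d\mu)\le\Lambda/2$, and variance at most $Q/2$;
- $\sum_Pb^2$ has mean at most $Q/2$.

So, with conditional probability at least $1/2$,
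$$\sum_Pb\le\Lambda/2+\sqrt{2Q}\qquad\text{and}\qquad\sum_Pb^2\le2Q .$$
The outcomes $(U,V,V')$ with all these properties have probability at least $e^{-R}/2$. One of them must therefore satisfy $\Upsilon+\rho^{-1/2}\le e^{\Xi+R}$. Fix it.

For this outcome, $g(S)-g(S^*)\le\sum_{V\triangle V^*}b$, and $V\triangle V^*$ is a uniform subset of $P$. By Hoeffding's lemma, this sum is subgaussian with mean $\frac12\sum_Pb$ and variance proxy at most $Q/2$. Conditioning on an event of probability $\rho$ raises its mean by at most $\sqrt{Q\log(1/\rho)}$. With Jensen's inequality,
$$-(\Xi+R)\le-\log\Upsilon\le\mathbb E_{V^*}[g(S)-g(S^*)\mid\mathcal E]\le\frac\Lambda4+\sqrt{Q/2}+\sqrt{2Q(\Xi+R)} .$$
Rearranging and using $\Xi\ge\log2$ proves the lemma. ∎

### A.5 Proof of Lemma 2

Fix $\theta'\in G$. For a pair $(S,z)$, write $v=v(S)$, $v^+=v(S+z)$ and $r=-\chi(\Delta)$. Define
$$H=v^+r-v(e^r-1),\qquad\mathcal H=\langle\max(v,v^+)\,r^2\rangle<\infty .$$

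**Pointwise bounds.** Let $r_0=\log\frac{v^++\eta}{v+\eta}$. It lies between $0$ and $r$, so $|v^+-v|\le e|r|$. On every pair, $H$, $r^2$ and $\Psi(v+\eta,v^++\eta)$ are therefore $O(\min(1,\Delta^2))$.

On a pair that is not high, $v=(\psi(S)-\eta)_+$ and $v^+=(\psi(S+z)-\eta)_+$. Unless both vanish, $r$ lies between $r_0$ and $r_1=\log(v^+/v)\in[-\infty,\infty]$. The concave function $s\mapsto v^+s-v(e^s-1)$ peaks at $r_1$, so
$$H\ge v^+r_0-v(e^{r_0}-1)\ge\Psi(v+\eta,v^++\eta).$$
If $r\ge0$, then $v\le v^+e^{-r}$ and $H\ge v^+(r-1+e^{-r})$. If $r\le0$, then $v^+\le ve^r$ and $H\ge v(1-e^r+re^r)$. As $|r|\le C+1$, both cases give $H\ge c_\eta\max(v,v^+)r^2$ for some $c_\eta>0$. If $v=v^+=0$, both lower bounds on $H$ are trivial.

High pairs are negligible by (11), so
$$\langle H\rangle\ge\langle\Psi(v+\eta,v^++\eta)\rangle-o(1),\qquad\langle H\rangle\ge c_\eta\mathcal H-o(1).\tag{12}$$

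**The three expectations.** We apply Mecke to each sum over $S$ and then use (10), recalling that $\zeta^+=O(\zeta)$.

For $R$, take $\phi$ between the indicators of $(C,\infty)$ and $(C-1,\infty)$, and also its mirror image. If $v^+>0$ and $\Delta>C-1$, the pair is high, because $\eta e^{C-1}=e$. The same holds if $v>0$ and $\Delta<1-C$. So (11) gives $\mathbb E[wR]=o(1)$.

For $Q$, take $\phi=\chi^2$. This gives $\mathbb E[wQ]=O(1+\mathcal H)$.

For $\Lambda$, take $\phi=\chi$ and $\phi=e^{-\chi}$. This gives
$$\mathbb E[w\Lambda]=-\langle H\rangle-\mathbb E\int(\zeta^+-\zeta)v^+r\,d\mu+o(1).$$
By (7) and Cauchy–Schwarz,
$$\mathbb E\int|\zeta^+-\zeta|\,v^+|r|\,d\mu=o(1)\sqrt{\mathcal H}.\tag{13}$$

Combining these estimates with (12), Lemma 1 and Cauchy–Schwarz, we get
$$c_\eta\mathcal H-o(1)(1+\sqrt{\mathcal H})\le-\mathbb E[w\Lambda]\le O(\sqrt{1+\mathcal H}).$$
Hence $\mathcal H=O(1)$. It follows that $\mathbb E[wQ]=O(1)$ and $\mathbb E[w\Lambda]=-\langle H\rangle+o(1)$.

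**The entropy.** Wu's inequality gives
$$\mathrm{Ent}(\eta+w)\le\mathbb E\int\Psi(\eta+\zeta v,\ \eta+\zeta^+v^+)\,d\mu .$$
For $x,y\ge\eta$ we have $|\partial_y\Psi(x,y)|\le|y-x|/\eta$. Replacing $\zeta^+$ by $\zeta$ thus changes the integrand by
$$O\big(|\zeta^+-\zeta|\,v^+|r|+(\zeta^+-\zeta)^2\big),$$
whose integral is $o(1)$ by (7) and (13). The function $\Psi$ is jointly convex and $\Psi(\eta,\eta)=0$, so
$$\Psi(\eta+\zeta v,\eta+\zeta v^+)\le\zeta\,\Psi(\eta+v,\eta+v^+).$$
With (12), we conclude that
$$\mathrm{Ent}(\eta+w)\le\langle H\rangle+o(1)=-\mathbb E[w\Lambda]+o(1).\qquad∎$$
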